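# Convex Functions of Bounded Condition as Limits of Monotone Networks with Fixed Terminals

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A *monotone network* is a finite directed graph in which each branch $e$, with ends $e^+$ and $e^-$, carries a finite convex function $f_e$ on $R$. The subdifferential $\partial f_e$ is a complete increasing curve, and it lists the pairs (tension, current) which the branch admits. Let $N$ of the nodes be distinguished as *terminals*, and call the others *internal*. The *terminal function* of the network is the convex function on $R^N$ given by

$$G(z)=\inf\Big\{\sum_e f_e\big(v(e^+)-v(e^-)\big)\ \Big|\ v(i)=z_i \text{ for } i=1,\dots,N\Big\},\tag{1.1}$$

where $v$ ranges over the real functions on the nodes. Its subgradients at $z$ are the terminal currents compatible with the terminal potentials $z$.

For $N=2$, Minty [1] showed that the network can be lumped into one complete increasing curve. Rockafellar [2] extended this fact, and the duality theory around it, by putting an arbitrary subspace in place of the space of tensions of a graph. In electrical terms, this amounts to admitting ideal transformers. The extended theory contains linear programming, so in the limit it produces every convex function. But the complexity of the function is then stored in the subspace, which must be chosen anew for each function and enlarged as the accuracy increases.

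We ask how much of this extra linear structure is needed. Let $A$ be an $N\times n$ matrix with rows $a_1,\dots,a_N$. A finite function $F$ on $R^n$ will be called *$A$-realizable* if there are monotone networks with $N$ terminals whose terminal functions $G_m$ satisfy

$$G_m(Au)\to F(u)\qquad\text{uniformly on bounded sets.}\tag{1.2}$$

Thus $A$ is a single fixed transformer, which holds the $i$th terminal at the potential $a_i\cdot u$. Everything behind the terminals is an ordinary graph. If $F$ is differentiable, (1.2) implies that the currents converge as well [3, Theorem 24.5]. When $A$ is an identity matrix there is no transformer, and we simply call $F$ *realizable*.

For $0\le\alpha<\beta\le+\infty$, let $\mathcal C(\alpha,\beta)$ be the class of finite functions $F$ such that

$$F(u)-\tfrac{\alpha}{2}|u|^2\qquad\text{and}\qquad \tfrac{\beta}{2}|u|^2-F(u)$$

are convex. The second requirement is void if $\beta=+\infty$. The *condition* of the class is $\kappa=\beta/\alpha$. Our main result is the following.

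**THEOREM 1.** (Synthesis Theorem.) *Let $n\ge2$. There is one matrix $A$ for which every function of $\mathcal C(\alpha,\beta)$ on $R^n$ is $A$-realizable if and only if $\kappa$ is finite. In that case the least possible number $N$ of rows satisfies*

$$c_n\,\kappa^{(n-1)/4}\le N\le C_n\,\kappa^{(n-1)/2},\tag{1.3}$$

*where $c_n$ and $C_n$ are positive constants depending only on $n$.*

The matrix depends neither on the function nor on the accuracy. The lower bound in (1.3) is already forced by the quadratic members of the class. Hence, up to a factor depending on $n$, passing from these to all of its members at most squares the number of terminals. Internal nodes are essential: without them $G(Au)$ is a sum of functions of the fixed linear forms $(a_i-a_j)\cdot u$, and all such sums satisfy one linear partial differential equation.

The same method applies when there is no transformer. Call a function on $R^k$ *invariant* if it is unchanged when a constant is added to all coordinates. Let $P$ be the orthogonal projection of $R^k$ onto $H=\{z\mid \sum z_i=0\}$.

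**THEOREM 2.** (Universality Theorem.) *Let $k\ge2$, and let $W$ be any closed proper convex function on $H$. Then the function*

$$F(z)=\tfrac12k(k-2)\,|Pz|^2+\min_{\xi\in H}\big\{W(\xi)+\tfrac12|Pz-\xi|^2\big\}\tag{1.4}$$

*is realizable.*

The graph of $\nabla F$ over $H$ is the image of the graph of $\partial W$ under an invertible linear map which does not depend on $W$. In this sense, limits of networks with $k$ terminals encode all closed proper convex functions of $k-1$ variables. A closely related statement says that a complete linear network can be perturbed at will.

**THEOREM 2′.** *Let $c_{ij}\ge c>0$ for $1\le i<j\le k$. Let $r$ be an invariant differentiable function on $R^k$ whose gradient has Lipschitz constant at most $c/(2k)$. Then $\frac12\sum_{i<j}c_{ij}(z_i-z_j)^2+r(z)$ is realizable.*

This settles the local synthesis problem, apart from the degenerate case of a vanishing mixed derivative.

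**THEOREM 3.** (Local Characterization Theorem.) *Let $F$ be an invariant function on $R^k$ which is of class $C^2$ near $\bar z$. In order that $F$ agree near $\bar z$ with a realizable function, it is necessary that $\partial_i\partial_jF(\bar z)\le0$ for all $i\ne j$, and it is sufficient that $\partial_i\partial_jF(\bar z)<0$ for all $i\ne j$.*

The necessity in Theorem 3 is well known. It expresses the L-convexity of terminal functions, for which see Murota [4]. For linear resistors the same sign condition is also sufficient, and Milton and Seppecher [5] have characterized the responses of more general linear networks at a fixed frequency.

Nonlinear multiport synthesis was studied by Chua and Lam [6]. Chua and Curtin [7] realized reciprocal piecewise-linear multiports by two-terminal resistors and a transformer, but the transformer is designed for the given characteristic. Van der Schaft, Besselink and Huijzer [8] treat the opposite problem of eliminating internal nodes.

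More recently, Scellier and Mishra [9] proved a universal approximation theorem for networks of diodes, resistors, sources and amplifiers. Van Waarde, Scellier and Nguyen [10] have studied the expressive power of networks of monotone elements. These results concern the map from input potentials to output potentials. Here the relation between potentials and currents at the same ports is prescribed, so every current drawn by the network has to be accounted for.

Živný, Cohen and Jeavons [11] proved that some submodular functions of four Boolean variables cannot be expressed by minimum cuts. As explained in Section 2, it follows that the sign condition of Theorem 3 is not sufficient in the large.

Our construction uses three older ideas. The first is that a ball or an ellipsoid can carry an exactly uniform field [12], and that for a ball this remains true with a resistive skin [13]. The second is to turn a variational problem into a network whose nodes are the cells of a polyhedral complex [14, 15]; see also [16] on the design of surface energies by lattices. The third is to certify optimality by a divergence-free field in one more dimension [17]. What is new is that these can be arranged to give an exact finite network whose terminals do not depend on the function.

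Section 2 collects the elementary facts. Section 3 proves an exact interpolation theorem, Theorem 4, and deduces the theorems above from it. Section 4 gives the consequences for minimum-cost flows and for monotone equations having no potential.

## 2. TERMINAL FUNCTIONS

A *potential* $v$ is a real function on the nodes, and its *tensions* are $\tau_e=v(e^+)-v(e^-)$. A *flow* is a family of currents $j_e$ such that

$$\sum_{e^+=q}j_e-\sum_{e^-=q}j_e\tag{2.1}$$

vanishes at every internal node $q$. We write $\delta j\in R^N$ for the vector of the values of (2.1) at the terminals. If $v$ has terminal values $z$, then $\sum_ej_e\tau_e=\delta j\cdot z$.

The first lemma is the easy half of the characterization theorem of [1, 2].

**LEMMA 1.** *Let $v$ be a potential with terminal values $z$, and let $j$ be a flow such that $j_e\in\partial f_e(\tau_e)$ for every $e$. Then $G$ is finite everywhere, $G(z)=\sum_ef_e(\tau_e)$, and $\delta j\in\partial G(z)$.*

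PROOF. For any other potential, with tensions $\tau_e'$ and terminal values $z'$,

$$\sum_ef_e(\tau_e')\ge\sum_ef_e(\tau_e)+\sum_ej_e(\tau_e'-\tau_e)=\sum_ef_e(\tau_e)+\delta j\cdot(z'-z).$$

Moreover $G<+\infty$, because the $f_e$ are finite. ∎

Joining two networks at their terminals adds their terminal functions. Replacing every $f_e(\tau)$ by $\lambda f_e(\rho\tau)$, where $\lambda,\rho>0$, replaces $G(z)$ by $\lambda G(\rho z)$. The $A$-realizable functions therefore form a convex cone, which is unchanged if $A$ is multiplied by a positive number. This cone is closed under uniform convergence on bounded sets.

**LEMMA 2.** *If $F$ is $A$-realizable and of class $C^2$ near $u$, then $\nabla^2F(u)$ belongs to the convex cone $K(A)$ generated by the matrices $(a_i-a_j)(a_i-a_j)^T$.*

PROOF. A terminal function $G$ which is finite somewhere is finite everywhere, since it is convex and never $+\infty$. It is clearly invariant. It is also submodular:

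$$G(z\vee z')+G(z\wedge z')\le G(z)+G(z').$$

Indeed, on each branch the tensions of $v\vee v'$ and $v\wedge v'$ lie between those of $v$ and $v'$ and have the same sum.

Mollification preserves these properties. Hence (1.2) holds for a sequence of smooth, invariant, submodular functions $G_m$. Their Hessians have zero row sums and nonpositive entries off the diagonal, so that

$$\nabla^2(G_m\circ A)=\sum_{i<j}(-\partial_i\partial_jG_m)\,(a_i-a_j)(a_i-a_j)^T\in K(A).$$

The cone $K(A)$ is finitely generated, hence closed. For every smooth $\psi\ge0$ of compact support it follows that

$$\int F\,\nabla^2\psi=\lim_m\int\psi\,\nabla^2(G_m\circ A)\in K(A).$$

Now let $\psi$ concentrate at $u$. ∎

REMARK. For $k=4$, the sign condition does not imply realizability in the large. By [11], the functions on $\{0,1\}^4$ which are expressible by minimum cuts with extra nodes form a finitely generated cone, and this cone omits some submodular function. Subtracting an affine function, we may suppose that the omitted function vanishes at $(0,0,0,0)$ and $(1,1,1,1)$.

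The restriction to $\{0,1\}^4$ of a finite terminal function lies in that cone. To see this, confine the internal potentials to a finite grid, apply Ishikawa's encoding [18], and pass to the limit as the grid is refined and enlarged. Hence the Lovász extension of the omitted function is not realizable. Mollifying it slightly and adding a small multiple of $|Pz|^2$ gives a smooth invariant function which has negative mixed derivatives everywhere and is still not realizable.

The last lemma is part of Moreau's theory [19].

**LEMMA 3.** *Let $g\in\mathcal C(0,1)$. Then $g$ is differentiable. Associate with each $u$ the quantities*

$$y=\nabla g(u),\qquad \xi=u-y,\qquad w=g(u)-\tfrac12|y|^2.\tag{2.2}$$

*For any two points $u$ and $u'$, these satisfy*

$$w+y\cdot(\xi'-\xi)\le w'.\tag{2.3}$$

PROOF. Two finite convex functions with a differentiable sum are differentiable. For every $p$,

$$g(u)+y\cdot(p-u)\le g(p)\le g(u')+y'\cdot(p-u')+\tfrac12|p-u'|^2.$$

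Taking $p=u'+y-y'$, we find that

$$g(u')-g(u)-y\cdot(u'-u)-\tfrac12|y'-y|^2\ge0.$$

The left side equals $w'-w-y\cdot(\xi'-\xi)$. ∎

We shall also use the following standard fact from [19]. If $W$ is closed, proper and convex and $\gamma>0$, then the envelope

$$W_\gamma(u)=\min_\xi\Big\{W(\xi)+\frac1{2\gamma}|u-\xi|^2\Big\}\tag{2.4}$$

belongs to $\mathcal C(0,1/\gamma)$, and $\nabla W_\gamma(\xi+\gamma y)=y$ whenever $y\in\partial W(\xi)$.

## 3. THE INTERPOLATION THEOREM

Let $n\ge1$. Let $B$ be the open unit ball of $R^n$ and $S$ its boundary. We denote by $\mu$ the volume on $B$, and by $\sigma$ the area on $S$, both divided by the volume of $B$. Thus

$$\mu(B)=1,\qquad \sigma(S)=n,\qquad \int_Sxx^T\,d\sigma=I.\tag{3.1}$$

Assume that the convex hull of $a_1,\dots,a_N$ contains $B$. We can then choose Borel functions $p_i\ge0$ on $S$ with

$$\sum_ip_i(x)=1,\qquad \sum_ip_i(x)\,a_i=x,\tag{3.2}$$

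for instance barycentric coordinates in a triangulation of the hull. Put

$$M=\sum_i\Big(\int_Sp_i\,d\sigma\Big)a_ia_i^T.\tag{3.3}$$

These assumptions are in force in the next two theorems.

**THEOREM 4.** *Let*

$$F(u)=\tfrac12\,u\cdot(M-I)u+g(u),\qquad g\in\mathcal C(0,1).\tag{3.4}$$

*Let $U$ be a nonempty finite subset of $R^n$ such that the numbers $a_i\cdot u$, for $u\in U$ and $1\le i\le N$, are integer multiples of one number $h>0$. Then there is a monotone network, with piecewise linear functions $f_e$ and a finite terminal function $G$, such that*

$$G(Au)=F(u)\quad\text{and}\quad\nabla F(u)\in\partial(G\circ A)(u)\qquad\text{for every }u\in U.$$

**THEOREM 5.** *Suppose that, for some $\rho>0$, the points $u$ for which $Au/\rho$ has rational coordinates are dense in $R^n$. Then every function of the form (3.4) is $A$-realizable.*

REMARK. A physical picture may help, although the proof does not use it. Write $g$ as the envelope $W_1$ of a convex function $W$, and fill $B$ with a material of energy density $W(\nabla v)$. Join each boundary point $x$ to the $i$th terminal by a linear conductance $p_i(x)\,d\sigma$.

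The linear potential $x\cdot\xi$ produces a constant current $y\in\partial W(\xi)$, whose flux at the boundary is $x\cdot y$. By (3.2), the conductances supply $x\cdot(u-\xi)$ there. These agree at every point of $S$ as soon as $u=\xi+y$. So the field is exactly uniform, although there are only finitely many terminals. The proof replaces the material by finitely many branches without losing this exactness.

PROOF OF THEOREM 4. Replacing $F(u)$ by $h^{-2}F(hu)$ and $U$ by $U/h$, we may assume $h=1$. Index the points of $U$ as $u_s$, and call the indices *states*. Let $y_s,\xi_s,w_s$ be given by (2.2), and put $c_s=w_s-y_s\cdot\xi_s$. By (2.3),

$$y_s\cdot\xi_t+c_s\le w_t,\qquad\text{with equality if }\xi_s=\xi_t.\tag{3.5}$$

The equality holds because (2.3), applied in both directions, gives $w_s=w_t$ when $\xi_s=\xi_t$. Fix a number $L$ larger than all the numbers $|y_s\cdot\xi_t+c_s|$ and $|c_s|$.

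*The nodes.* Cut the cylinder $Z=B\times(-\frac12,\frac12)$, whose points we write as $(x,\theta)$, by the hyperplanes

$$x\cdot\xi_t+\theta=l\qquad(t\text{ a state},\ l\text{ an integer}).\tag{3.6}$$

Only finitely many of them meet $Z$. They divide it into finitely many open convex *cells*, and these are the internal nodes. In the state $s$, give the $i$th terminal the potential $a_i\cdot u_s$, and give the cell $C$ the potential

$$v_s(C)=\lfloor x\cdot\xi_s+\theta\rfloor,\qquad (x,\theta)\in C.$$

This does not depend on the point chosen in $C$. All the potentials are integers.

The currents in the state $s$ will come from the fluxes of the constant vector field

$$J_s=(y_s,c_s)$$

on $Z$, all fluxes being divided by the volume of $B$. There are three kinds of branches. For each we define $f_e$, independently of the state, and check that in every state the current belongs to $\partial f_e$ at the tension.

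*Branches across faces.* Suppose that two cells share a face of positive $n$-dimensional area, lying in a hyperplane (3.6). Join them by a branch $e$, with $e^+$ the cell on the side where $x\cdot\xi_t+\theta>l$. Let $\mu_e$ be the $\mu$-measure of the projection of the face on $B$, and set

$$f_e(\tau)=\mu_e\max\{w_t\tau,\,-L\tau\}.\tag{3.7}$$

This is well defined, since the hyperplane determines $\xi_t$ and hence $w_t$.

The face is a graph over its projection, with upward vector area element $(\xi_t,1)\,dx$. We take as current the flux of $J_s$ from $e^-$ to $e^+$, namely

$$j_e^s=\mu_e\,(y_s\cdot\xi_t+c_s).$$

The tension in the state $s$ is $1$ if $\xi_s=\xi_t$, and it is $0$ otherwise. We have

$$\partial f_e(1)=\{\mu_ew_t\},\qquad \partial f_e(0)=[-\mu_eL,\ \mu_ew_t].$$

By (3.5), the current lies in the required set in both cases.

*Branches from the top to the bottom.* For two cells $C^-$ and $C^+$, let $\mu_e$ be the $\mu$-measure of the set of $x$ such that $(x,\frac12)$ lies in the closure of $C^-$ and $(x,-\frac12)$ lies in the closure of $C^+$. If $\mu_e>0$, introduce a branch with $e^\pm=C^\pm$, and set

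$$f_e(\tau)=\mu_eL\,|\tau+1|,\qquad j_e^s=\mu_ec_s.\tag{3.8}$$

For almost every $x$, none of the numbers $x\cdot\xi_s+\frac12$ is an integer. Hence the tension is $-1$ in every state, and $j_e^s\in\partial f_e(-1)$. The current $j_e^s$ is the flux of $J_s$ out of $C^-$ through this part of the top. It is also the flux into $C^+$ through the corresponding part of the bottom.

*Branches to the terminals.* For each terminal $i$ and each cell $C$, introduce a branch with $e^+=i$ and $e^-=C$. Let $\nu_e$ be the measure $p_i(x)\,d\sigma\,d\theta$, restricted to the part of $S\times(-\frac12,\frac12)$ in the closure of $C$. For integers $\tau$, put

$$f_e(\tau)=\int\Big[\tfrac12\big(\tau+\theta-\tfrac12\big)^2-\tfrac1{24}\Big]\,d\nu_e,\tag{3.9}$$

and interpolate linearly in between. The resulting function is convex, and at an integer $\tau$,

$$\partial f_e(\tau)=\Big[\int(\tau+\theta-1)\,d\nu_e,\ \int(\tau+\theta)\,d\nu_e\Big].$$

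The tension in the state $s$ is the integer $\tau_e^s=a_i\cdot u_s-v_s(C)$. Define the current by

$$j_e^s=\int(a_i\cdot u_s-x\cdot\xi_s)\,d\nu_e.\tag{3.10}$$

On the closure of $C$ we have $v_s(C)\le x\cdot\xi_s+\theta\le v_s(C)+1$. The integrand in (3.10) therefore lies between $\tau_e^s+\theta-1$ and $\tau_e^s+\theta$. Thus $j_e^s\in\partial f_e(\tau_e^s)$.

*Conservation.* Fix a cell $C$ and a state $s$. By (3.2) and (2.2),

$$\sum_ip_i(x)(a_i\cdot u_s-x\cdot\xi_s)=x\cdot(u_s-\xi_s)=x\cdot y_s.$$

The outward normal to the side of $Z$ is $(x,0)$. Consequently the currents (3.10) at $C$ add up to the flux of $J_s$ out of $C$ through the side.

Up to a null set, the rest of the boundary of $C$ consists of shared faces and of parts of the top and bottom. These are accounted for by the first two kinds of branches. The total flux of $J_s$ out of $C$ is therefore

$$\sum_{e^-=C}j_e^s-\sum_{e^+=C}j_e^s.$$

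Since $J_s$ is constant, this vanishes by the divergence theorem. Hence $j^s$ is a flow, and Lemma 1 applies in every state.

*The terminal currents.* Summing (3.10) over the cells gives

$$(\delta j^s)_i=\int_Sp_i(x)(a_i\cdot u_s-x\cdot\xi_s)\,d\sigma.$$

By (3.1)–(3.3),

$$A^T\delta j^s=Mu_s-\xi_s=(M-I)u_s+y_s=\nabla F(u_s).$$

Since $\delta j^s\in\partial G(Au_s)$, this proves the assertion about gradients.

*The values.* It remains to add up the numbers $f_e(\tau_e^s)$. The branches (3.8) contribute nothing.

A branch (3.7) contributes $\mu_ew_s$ if its face lies in a hyperplane with normal $(\xi_s,1)$, and it contributes nothing otherwise. Almost every vertical segment of $Z$ crosses exactly one such hyperplane. These branches therefore contribute $w_s$ in all.

For a branch (3.9) we have, almost everywhere with respect to $\nu_e$,

$$\tau_e^s+\theta-\tfrac12=(a_i\cdot u_s-x\cdot\xi_s)+\big(\{x\cdot\xi_s+\theta\}-\tfrac12\big),$$

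where the braces denote the fractional part. For fixed $x$, the last term has mean $0$ and mean square $\frac1{12}$ as $\theta$ runs over $(-\frac12,\frac12)$. These branches therefore contribute

$$\tfrac12\sum_i\int_Sp_i(x)(a_i\cdot u_s-x\cdot\xi_s)^2\,d\sigma=\tfrac12\,u_s\cdot Mu_s-u_s\cdot\xi_s+\tfrac12|\xi_s|^2.$$

The right side equals $\frac12u_s\cdot(M-I)u_s+\frac12|y_s|^2$. Since $w_s+\frac12|y_s|^2=g(u_s)$, the total is $F(u_s)$. By Lemma 1, $G(Au_s)=F(u_s)$. ∎

PROOF OF THEOREM 5. Choose a dense sequence of points $u$ with $Au/\rho$ rational. Apply Theorem 4 to its first $m$ terms, obtaining $G_m$. The finite convex functions $G_m\circ A$ converge to $F$ at each point of a dense set. They therefore converge to $F$ uniformly on bounded sets [3, Theorem 10.8]. ∎

PROOF OF THEOREM 1. Suppose first that $\kappa$ is finite. After multiplying by a constant, we may take $\beta=1$ and $\alpha=1/\kappa$. Put $\varepsilon=(4n\kappa)^{-1/2}$.

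The rational points are dense in $S$. Hence there are rational unit vectors $b_1,\dots,b_N$, with $N\le C_n\kappa^{(n-1)/2}$, such that every point of $S$ is within $\varepsilon$ of one of them. Since $(1-\varepsilon^2/2)^{-2}\le1+2\varepsilon^2$, we can choose a rational number $\lambda$ with

$$\lambda\,(1-\varepsilon^2/2)\ge1,\qquad \lambda^2\le1+4\varepsilon^2.$$

Let $a_i=\lambda b_i$. For every unit vector $x$, some $i$ satisfies $a_i\cdot x\ge\lambda(1-\varepsilon^2/2)\ge1$. Thus the convex hull of the $a_i$ contains $B$. By (3.1)–(3.3),

$$M-I=\int_S\sum_ip_i(x)(a_i-x)(a_i-x)^T\,d\sigma.$$

This matrix is positive semidefinite, and its trace is $n(\lambda^2-1)\le1/\kappa$. Its eigenvalues therefore lie in $[0,1/\kappa]$. It follows that every $F\in\mathcal C(1/\kappa,1)$ has the form (3.4). As $A$ is rational, Theorem 5 proves the sufficiency and the upper bound.

For the lower bound, suppose that every member of a class of finite condition $\kappa$ is $A$-realizable. Let $D$ be the set of unit vectors $(a_i-a_j)/|a_i-a_j|$ with $i<j$ and $a_i\ne a_j$. By Lemma 2, for every unit vector $x$ there are numbers $t_d\ge0$ with

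$$I+(\kappa-1)xx^T=\sum_{d\in D}t_d\,dd^T.$$

Taking the trace, and then the trace on the orthogonal complement of $x$, we get

$$\sum_dt_d=n-1+\kappa,\qquad \sum_dt_d\big(1-(d\cdot x)^2\big)=n-1.$$

Hence some $d\in D$ satisfies $1-(d\cdot x)^2\le\eta^2$, where $\eta^2=(n-1)/(n-1+\kappa)$.

For fixed $d$, the area of the set of such $x$ is proportional to

$$\int_0^\eta\frac{t^{n-2}\,dt}{\sqrt{1-t^2}}\ \le\ \eta^{n-1}\int_0^1\frac{t^{n-2}\,dt}{\sqrt{1-t^2}}.$$

This set thus occupies at most the fraction $\eta^{n-1}$ of $S$. Therefore

$$\binom N2\ge\Big(1+\frac{\kappa}{n-1}\Big)^{(n-1)/2},\tag{3.11}$$

which gives the lower bound in (1.3). A class of infinite condition contains classes of arbitrarily large finite condition, so (3.11) proves the necessity as well. ∎

REMARK. For fixed $n$, $\alpha$ and $\beta$ with $\kappa$ finite, the networks have size polynomial in the reciprocal of the error. Use the matrix $A$ just constructed. Linear functions of $u$ can be supplied by branches between terminals, so assume $\nabla F(0)=0$. Take for $U$ the grid of mesh $1/m$ in $[-1,1]^n$.

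Then $|\xi_s|\le|u_s|$, and $1/h$ can be taken to be $O(m)$. So $O(m^{n+1})$ hyperplanes meet $Z$, and there are $O(m^{(n+1)^2})$ branches. The convex function $G\circ A$ lies above the tangent planes of $F$ at the grid points, and below the convex combinations of the values there. Its error on the cube is therefore at most $\beta n/(2m^2)$.

PROOF OF THEOREMS 2, 2′ AND 3. We work in the Euclidean space $H$, of dimension $n=k-1$. Let $e_1,\dots,e_k$ be the unit vectors of $R^k$, and put

$$\rho=\sqrt{k(k-1)},\qquad a_i=\rho\,Pe_i,\qquad p_i(x)=\frac1k+\frac{x_i}{\rho}.$$

A unit vector $x\in H$ has $|x_i|\le\sqrt{(k-1)/k}=\rho/k$. Hence $p_i\ge0$, and (3.2) holds. Since $\int p_i\,d\sigma=n/k$, we have $M=(n/k)\rho^2I=n^2I$ on $H$.

For $u\in H$ we have $Au=\rho u$, so Theorem 5 applies. The factor $\rho$ can be absorbed in the branches, and terminal functions are invariant. We conclude:

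$$\text{an invariant function whose restriction to }H\text{ lies in }\mathcal C(n^2-1,\,n^2)\text{ is realizable.}\tag{3.12}$$

Since $n^2-1=k(k-2)$ and $W_1\in\mathcal C(0,1)$, Theorem 2 follows.

For Theorem 2′, use the identity $\sum_{i<j}(z_i-z_j)^2=k|Pz|^2$ to write the given function as

$$\tfrac12\sum_{i<j}(c_{ij}-c)(z_i-z_j)^2+\Big[\tfrac12ck\,|Pz|^2+r(z)\Big].$$

The first sum is a terminal function. On $H$, the expression in brackets belongs to $\mathcal C(\alpha,\beta)$, where $\alpha=ck-c/(2k)$ and $\beta=ck+c/(2k)$. Here

$$\frac\alpha\beta=1-\frac2{2k^2+1}\ge1-\frac1{n^2}.$$

A positive multiple of that expression therefore satisfies (3.12), and Theorem 2′ follows.

The necessity in Theorem 3 is Lemma 2 with $A=I$. For the sufficiency, put $c_{ij}=-\partial_i\partial_jF(\bar z)>0$ and $Q(z)=\frac12\sum_{i<j}c_{ij}(z_i-z_j)^2$. The Hessian of an invariant function has zero row sums, so $F$ and $Q$ have the same Hessian at $\bar z$. Hence $F=Q+\ell+r_0$, where $\ell$ is affine and invariant, and $r_0$ is invariant and vanishes at $\bar z$ with its first and second derivatives.

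Let $\chi$ be a smooth function of compact support on $H$, equal to $1$ near the origin, and set

$$r(z)=\ell(z)+\chi\big(P(z-\bar z)/\varepsilon\big)\,r_0(z).$$

The Hessian of $r$ tends to zero uniformly as $\varepsilon\to0$. For small $\varepsilon$, therefore, $Q+r$ is realizable by Theorem 2′. It agrees with $F$ near $\bar z$. ∎

## 4. REFORMULATION FOR FLOWS AND MONOTONE EQUATIONS

By duality, Theorem 1 becomes a statement about minimum-cost flows. Given a monotone network, a matrix $A$ and a vector $b\in R^n$, consider the following problem, in which $f_e^*$ is the conjugate of $f_e$.

(F) Minimize $\sum_ef_e^*(j_e)$ over the flows $j$, subject to $A^T\delta j=b$.

This is an ordinary flow problem with separable convex costs and $n$ side constraints. The side constraints involve only the net flows at the terminals.

**THEOREM 6.** *For each $n\ge2$ and each finite $\kappa>1$, there is a matrix $A$ with the following property. If $\varphi\in\mathcal C(\alpha,\beta)$ on $R^n$ and $\beta/\alpha\le\kappa$, then there is a sequence of monotone networks for which the infimum in* (F) *converges to $\varphi(b)$ for every $b\in R^n$.*

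PROOF. The conjugate $F=\varphi^*$ belongs to $\mathcal C(1/\beta,1/\alpha)$. Let $A$ and the $G_m$ be given by Theorem 1.

We use [2, Theorem 4]. It states that the infimum over a subspace of a sum of closed proper convex functions of the separate coordinates, if it is not $+\infty$, is the negative of the infimum of the sum of their conjugates over the orthogonal complement.

Apply this to $-b\cdot u+\sum_ef_e(\tau_e)$, on the subspace of pairs $(u,\tau)$ such that $\tau$ is the tension of a potential with terminal values $Au$. The orthogonal complement consists of the pairs $(-A^T\delta j,\,j)$ with $j$ a flow. Thus the infimum in (F) equals

$$-\inf_u\{G_m(Au)-b\cdot u\}.\tag{4.1}$$

The convex functions in braces converge, uniformly on bounded sets, to the strongly convex function $F(u)-b\cdot u$. For large $m$ their minima are therefore attained in a fixed ball, and (4.1) converges to $F^*(b)=\varphi(b)$. ∎

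If the number of variables is doubled, the relation to be synthesized need not be a gradient. Consider a mapping $T:R^n\to R^n$ such that, for some $\gamma>0$ and all $u,u'$,

$$(Tu'-Tu)\cdot(u'-u)\ge\gamma\big(|u'-u|^2+|Tu'-Tu|^2\big).\tag{4.2}$$

These are exactly the strongly monotone Lipschitz mappings.

**THEOREM 7.** *There is a matrix $A$ with $2n$ columns, depending only on $n$ and $\gamma$, with the following property. For every $T$ satisfying (4.2), there is a differentiable $A$-realizable function $F$ such that*

$$u^*=Tu\qquad\text{if and only if}\qquad\nabla F(u,u^*)=(u^*,u).\tag{4.3}$$

The representation of monotone mappings by convex functions goes back to Fitzpatrick [20]. That the function can be taken uniformly convex and smooth is due to Armstrong and Mourrat [21]. We include a short argument for completeness.

PROOF. For each $u$, put

$$z=(u,Tu),\qquad \tilde z=(Tu,u),\qquad y=\tilde z-\gamma z,\qquad \xi=z-\gamma y,$$

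$$w=u\cdot Tu-\tfrac\gamma2|z|^2-\tfrac\gamma2|y|^2.$$

For two points $u$ and $u'$, let $\pi$ denote the left side of (4.2), so that $\pi\ge\gamma|z'-z|^2$. Then

$$|y'-y|^2=(1+\gamma^2)|z'-z|^2-4\gamma\pi\le|z'-z|^2,$$

and consequently

$$w'-w-y\cdot(\xi'-\xi)=\pi-\tfrac\gamma2|z'-z|^2-\tfrac\gamma2|y'-y|^2\ge0.$$

Let $W$ be the supremum, over all $u$, of the affine functions $\zeta\mapsto w+y\cdot(\zeta-\xi)$. By the last inequality, $W$ is a closed proper convex function with $W(\xi)=w$ and $y\in\partial W(\xi)$.

Set $F=\frac\gamma2|\cdot|^2+W_\gamma$, in the notation of (2.4). Then $F\in\mathcal C(\gamma,\gamma+1/\gamma)$ on $R^{2n}$, and Theorem 1 supplies $A$. Moreover $\nabla F(z)=\gamma z+y=\tilde z$, which is one implication in (4.3).

Conversely, suppose that $\nabla F(u,u^*)=(u^*,u)$. The points $(u,u^*)$ and $(u,Tu)$ differ by $(0,u^*-Tu)$, while the gradients there differ by $(u^*-Tu,0)$. These two vectors are orthogonal. Since $F$ is strongly convex, the points coincide. ∎

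Three questions are left open. The first is the exact exponent of $\kappa$ in (1.3).

The second is the largest condition for which a whole class $\mathcal C(\alpha,\beta)$ on $H$ is realizable without a transformer. For $k\ge3$ it is at least $1+1/(k(k-2))$, by (3.12). It is at most $1+2/(k-2)$, as one sees by applying Lemma 2 to the Hessian $P+(\kappa-1)xx^T$, with $x$ the unit vector along $P(e_1+e_2)$.

The third is whether some fixed transformer suffices for all L-convex functions of a given number of variables, including the polyhedral ones. The construction of Section 3 always introduces both a series and a parallel resistance, and so it does not reach that case.

## REFERENCES

1. G. J. Minty. Monotone networks. *Proc. Roy. Soc. London Ser. A* **257** (1960), 194–212.
2. R. T. Rockafellar. Convex programming and systems of elementary monotonic relations. *J. Math. Anal. Appl.* **19** (1967), 543–564.
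3. R. T. Rockafellar. "Convex Analysis." Princeton University Press, 1970.
4. K. Murota. "Discrete Convex Analysis." SIAM, Philadelphia, 2003.
5. G. W. Milton and P. Seppecher. Realizable response matrices of multiterminal electrical, acoustic, and elastodynamic networks at a given frequency. arXiv:0712.1066.
6. L. O. Chua and Y.-F. Lam. Interconnection, decomposition, and synthesis of nonlinear n-ports. Memorandum ERL-M379, University of California, Berkeley, 1973.
7. L. O. Chua and D. J. Curtin. Synthesis of reciprocal piecewise-linear n-port resistors. Memorandum UCB/ERL M78/84, University of California, Berkeley, 1978.
8. A. van der Schaft, B. Besselink and A.-M. Huijzer. Kron reduction of nonlinear networks. arXiv:2403.00400.
9. B. Scellier and S. Mishra. A universal approximation theorem for nonlinear resistive networks. arXiv:2312.15063.
10. H. J. van Waarde, B. Scellier and E. T. Nguyen. Target-clamped contrastive learning in nonlinear resistive networks with monotone elements. arXiv:2611.24162.
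11. S. Živný, D. A. Cohen and P. G. Jeavons. The expressive power of binary submodular functions. *Discrete Appl. Math.* **157** (2009), 3347–3358.
12. J. D. Eshelby. The determination of the elastic field of an ellipsoidal inclusion, and related problems. *Proc. Roy. Soc. London Ser. A* **241** (1957), 376–396.
13. S. Torquato and M. D. Rintoul. Effect of the interface on the properties of composite media. *Phys. Rev. Lett.* **75** (1995), 4067–4070.
14. J. M. Sullivan. A crystalline approximation theorem for hypersurfaces. Dissertation. Princeton, 1990.
15. D. Kirsanov and S. J. Gortler. A discrete global minimization algorithm for continuous variational problems. Technical Report TR-14-04, Harvard, 2004.
16. A. Braides and L. Kreutz. Design of lattice surface energies. *Calc. Var. Partial Differential Equations* **57** (2018), article 97.
17. G. Alberti, G. Bouchitté and G. Dal Maso. The calibration method for the Mumford–Shah functional and free-discontinuity problems. *Calc. Var. Partial Differential Equations* **16** (2003), 299–333.
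18. H. Ishikawa. Exact optimization for Markov random fields with convex priors. *IEEE Trans. Pattern Anal. Mach. Intell.* **25** (2003), 1333–1336.
19. J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France* **93** (1965), 273–299.
20. S. Fitzpatrick. Representing monotone operators by convex functions. *Proc. Centre Math. Anal. Austral. Nat. Univ.* **20** (1988), 59–65.
21. S. N. Armstrong and J.-C. Mourrat. Lipschitz regularity for elliptic equations with random coefficients. *Arch. Rational Mech. Anal.* **219** (2016), 255–348.
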